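# Exact error asymptotics for the sorted quasi-Monte Carlo simulation of multi-dimensional Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the method that advances $N$ copies of a Markov chain together and sorts them before each step. The number of steps is fixed, and the copies are driven by Owen-scrambled Sobol' or Niederreiter nets in base 2. Under non-atomicity conditions we prove two central limit theorems, with explicit variances that do not depend on the nets. The first holds for a fixed sorting function and any square-integrable cost. The second concerns the sort by successive coordinates, for smooth chains on $[0,1]^s$ with positive densities, when the last coordinate is cut more finely than the others by at least a power of $\log N$. It reaches the error $N^{-1/2-1/s}$ up to logarithms. Unbounded states can change this rate. For the two option pricing examples of El Haddad, Lécot, L'Ecuyer and Nassif, we determine the variance exponent of the scrambled method for all batch sizes. The best root mean square error is $N^{-3/4+o(1)}$.

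*Keywords:* Markov chain, Array-RQMC, batch sort, scrambled net, central limit theorem.

## 1. Introduction

An expected cost of a Markov chain is commonly estimated from $N$ independent paths, with an error of order $N^{-1/2}$. Quasi-Monte Carlo (QMC) methods can do much better by simulating the paths together. Before each step the copies are sorted and matched with evenly spread points, so that copies in similar states receive balanced inputs. The randomized form of this method is called Array-RQMC. In several dimensions a sort cannot retain everything about the state, and we determine what the lost information costs.

We first fix some notation. Let $\mathcal I:=[0,1)$ and $N:=2^m$, and let $\lambda$ be Lebesgue measure. An *elementary interval* is a product of dyadic intervals. A *$(t,m,D)$-net* is a set of $N$ points of $\mathcal I^D$ with exactly $2^t$ points in each elementary interval of volume $2^{t-m}$. We call it *admissible* if each elementary interval of volume $2^{-t-m}$ holds at most one point. By Levin [12, Theorem 1], the successive blocks of $N$ points of a Sobol' or Niederreiter sequence in base 2 are admissible nets, with $t$ independent of $m$. *Scrambling* [16] permutes each binary digit of each coordinate at random, independently for every value of the preceding digits. It preserves these properties and makes each point uniform.

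El Haddad, Lécot, L'Ecuyer and Nassif [4] sorted continuous $s$-dimensional states by their successive coordinates, a procedure now called the batch sort. For monotone chains of product form, their discrepancy bound is at best $N^{-1/(s+1)}$, up to logarithms. On two examples with $s=2$ they measured errors near $N^{-0.84}$. Variances near $N^{-2}$ have been reported for randomized versions [9, 11]; see also [7].

The known variance results are upper bounds:

- $O(N^{-3/2})$ for stratified sampling of monotone scalar chains [10];
- $o(N^{-1})$ with the Hilbert sort [5];
- $O(N^{-1-4/(s(s+4))})$ with that sort and a special point set [13];
- $O(N^{-1-1/(s+2)})$ for Metropolis–Hastings chains, under a geometric hypothesis on the sorted array [3].

The exponent $1+2/s$ is known for a single resampling step [13]. Central limit theorems are available in ordinary integration, for Latin hypercube samples [15, 19] and for scrambled nets with $t=0$ [14].

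In the present work we show that, under non-atomicity conditions, the part of the state which the sort ignores is asymptotically uncorrelated between neighboring copies. This part contributes exactly its Monte Carlo variance, whichever admissible nets are used. Theorem 1 states this for a fixed sorting function, in analogy with Stein's formula [19]. Theorem 2 treats the batch sort of a smooth chain on a cube, with a finer last coordinate. Theorem 3 gives matching upper and lower exponents for the two examples of [4]. All three concern scrambled nets and a fixed number of steps.

## 2. The method

The chain has state space $E\subset\mathbb R^s$ and is given by
$$X_0=\varphi_0(U_0),\qquad X_j=\varphi_j(X_{j-1},U_j),\quad 1\le j\le J,$$
where the $\varphi_j$ are measurable and the $U_j$ are independent and uniform on $\mathcal I^d$. We regard $X_0$ as the successor of a constant state $X_{-1}$. Let $P_j$ be the law of $X_j$. We estimate $\mu:=\mathbb Ef(X_J)$, where $\mathbb Ef(X_J)^2<\infty$.

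Let $Y^0,\dots,Y^J$ be independently scrambled admissible $(t,m,1+d)$-nets. We assume that exactly one point of $Y^j$ has its first coordinate in $[a/N,(a+1)/N)$, for $0\le a<N$. Its other coordinates are denoted by $u^j_a$. Let $\mathcal F_j$ be generated by the scramblings of $Y^0,\dots,Y^j$.

Throughout, $m\to\infty$ while $t$, $J$ and the model stay fixed. Constants $C,c>0$ do not depend on $N$, the nets or the batch sizes.

### 2.1. Generating the initial states

The initial states are $\varphi_0(u_a^0)$, $0\le a<N$.

### 2.2. Transition

#### 2.2.1. Relabeling the states

The states at step $j$ are labeled $x_0^j,\dots,x_{N-1}^j$ in one of two ways, with a fixed rule for ties.

The first is to order them by the value of a *sorting function* $h_j:E\to\mathbb R$, as in [10].

The second is the *batch sort* [4, 8]. Write $N=n_1\cdots n_s$. Split the states into $n_1$ equal groups by their first coordinate, split each group into $n_2$ by the second coordinate, and continue. The resulting indices $(a_1,\dots,a_s)$ are numbered lexicographically. The $n_s$ copies that share $a_1,\dots,a_{s-1}$ form a *column*.

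In [4] the index $(a_1,\dots,a_s)$ selects the cell $\prod_i[a_i/n_i,(a_i+1)/n_i)$ for the first $s$ coordinates of a net in dimension $s+d$. Replacing these coordinates by $a/N$, where $a$ is the number of the cell, preserves both admissibility and the transitions. Our algorithm is therefore a randomization of the one in [4]. One can instead scramble the $s+d$ original coordinates. We call this the *product version* and use it only in Section 4.

#### 2.2.2. QMC integration

The next states are $\varphi_{j+1}(x_a^j,u_a^{j+1})$, and the estimator is $\widehat\mu:=N^{-1}\sum_af(x_a^J)$. Since the inputs are uniform, $\mathbb E\sum_ah(x_a^j)=N\int h\,dP_j$ for integrable $h$.

Put $V_j(x):=\mathbb E[f(X_J)\mid X_j=x]$ and
$$\Delta_j(x,u):=V_{j+1}(\varphi_{j+1}(x,u))-V_j(x),\qquad S_j(g):=\sum_ag(x_a^j,u_a^{j+1}).$$
We have the usual martingale decomposition
$$N(\widehat\mu-\mu)=\sum_{j=-1}^{J-1}S_j(\Delta_j).\tag{1}$$
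For a net $Y$, write $e(G):=\sum_{y\in Y}G(y)-N\int G$. Call $g$ *centered* if $\int g(x,u)\,du=0$ for all $x$. In that case $S_j(g)=e(G)$ for the net $Y^{j+1}$ and the $\mathcal F_j$-measurable function
$$G(y',y''):=g(x^j_{\lfloor Ny'\rfloor},y''),\qquad (y',y'')\in\mathcal I\times\mathcal I^d.\tag{2}$$

## 3. Convergence

### 3.1. Estimates for scrambled nets

Let $\Pi_0$ project $L^2(\mathcal I)$ onto the constants. For $k\ge1$, let $\Pi_k$ project onto the Haar functions whose supports have length $2^{1-k}$. These operators are contractions in every $L^p$. For $\mathbf k\in\mathbb N^D$, let $\Pi_{\mathbf k}$ be their tensor product, and put $G_{\mathbf k}:=\Pi_{\mathbf k}G$ and $|\mathbf k|:=\sum_i k_i$.

**Lemma 1** (Owen [17, 18]). *For a scrambled $(t,m,D)$-net there are numbers $0\le\Gamma_{\mathbf k}\le2^t3^D$ such that, for all $G\in L^2(\mathcal I^D)$,*
$$\mathbb E\,e(G)^2=N\sum_{|\mathbf k|>m-t}\Gamma_{\mathbf k}\|G_{\mathbf k}\|_2^2.$$

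Part (b) of the next lemma explains why our limits do not depend on the nets.

**Lemma 2.** *Let $Y$ be a scrambled admissible $(t,m,D)$-net.*

*(a) For $F\ge0$, $\ \mathbb E\sum_{y\ne\tilde y\in Y}F(y,\tilde y)\le CN^2\iint F$.*

*(b) Let $W\subset\mathcal I^D$ be measurable and let $qD\le m-t$. The total variation distance between $Y\cap W$ and the Poisson process of intensity $N\lambda|_W$ is at most*
$$C\sum_{i=1}^D\sum_I\big(N\lambda(W\cap\{y_i\in I\})\big)^2,\tag{3}$$
*where $I$ runs over the dyadic intervals of length $2^{-q}$.*

*(c) For each $\beta>0$ there is $\Lambda=C_\beta m^{3D/2}$ such that, if $|G|\le1$, then $|e(G)|\le\Lambda\sqrt N\|G\|_2+\Lambda^2$ with probability at least $1-N^{-\beta}$.*

*Proof.* (a) Consider two points that share exactly $\gamma_i$ leading digits in coordinate $i$. After scrambling, the pair is uniform on the set of pairs with this pattern (see [20]), which has measure $2^{-|\gamma|-D}$. Admissibility forces $|\gamma|<m+t$. The net property then allows at most $4^tN^22^{-|\gamma|}$ such pairs. Different patterns give disjoint sets, and (a) follows.

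(b) We use the following result [1, Theorem 2]. Suppose that each of finitely many indicators $\chi_\alpha$ is independent of the family of those outside a neighborhood $B_\alpha\ni\alpha$. Then their joint law is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means, where
$$b_1=\sum_\alpha\sum_{\alpha'\in B_\alpha}\mathbb E\chi_\alpha\,\mathbb E\chi_{\alpha'},\qquad b_2=\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\mathbb E\chi_\alpha\chi_{\alpha'}.$$

Condition on the permutations of the first $q$ digits. Each point is then uniform in a cube of side $2^{-q}$, and all cubes hold equally many points. So the conditional intensity is exactly $N\lambda$. Call two points neighbors if their cubes have the same projection on some axis. A point is conditionally independent of the family of its non-neighbors.

Apply the quoted result to the indicators that a given point lies in a given part of a finite partition of $W$. Then $b_1$ is bounded by (3), and so is $\mathbb Eb_2$, by (a). These bounds do not depend on the partition. Refining it proves (b).

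(c) In this part only, replace $\Pi_{m+1}$ by $\sum_{k>m}\Pi_k$. Then $G$ is a sum of $(m+2)^D$ components $g=G_{\mathbf k}$, with $|g|\le2^D$ and $\|g\|_2\le\|G\|_2$. If $|\mathbf k|\le m-t$, then $e(g)=0$.

Otherwise, condition on the permutations of the first $(k_i-1)^+$ digits in each coordinate $i$. The elementary intervals $R$ defined by these digits hold at most $2^{t+D}$ points each. The sum $g_R:=\sum_{y\in Y\cap R}g(y)$ depends on the remaining permutations attached to the sides $R_i$ with $k_i\ge1$. These families of permutations are independent, and $g_R$ has mean zero with respect to each.

Symmetrization in each coordinate and Bonami's inequality for Rademacher chaos [2, Chapter 3] give, for $p\ge2$,
$$\|e(g)\|_p\le Cp^{D/2}\Big\|\sum_Rg_R^2\Big\|_{p/2}^{1/2}\le Cp^{D/2}\Big\|\sum_{y\in Y}g(y)^2\Big\|_{p}^{1/2}.$$
Let $M\le2N$ be the supremum of $\|e(\tilde G)\|_p$ over all $\tilde G$ with $|\tilde G|\le1$ and $\|\tilde G\|_2\le\|G\|_2$. For each component $g$ of such a function, $4^{-D}g^2$ lies in the same class. Hence
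$$M\le A(N\|G\|_2^2+M)^{1/2},\qquad A:=Cp^{D/2}m^D,$$
and so $M\le A\sqrt N\|G\|_2+A^2$. Take $p$ proportional to $m$ and apply Markov's inequality. ∎

**Lemma 3.** *The following hold for any relabeling, and also in the product version.*

*(a) For centered $g$ and for $h\in L^2(P_j)$,*
$$\mathbb ES_j(g)^2\le CN\,\mathbb Eg(X_j,U_{j+1})^2,\qquad \operatorname{Var}\sum_ah(x_a^j)\le CN\operatorname{Var}h(X_j).$$

*(b) For $F\ge0$, $\ \mathbb E\sum_{a\ne a'}F(x_a^j,x_{a'}^j)\le CN^2\iint F\,dP_j\,dP_j$.*

*(c) Suppose that $P_j$ has continuous marginals, and let $\#Q$ be the number of copies in $Q$ at step $j$. With probability at least $1-N^{-10}$, all axis-parallel boxes $Q$ satisfy*
$$\big|\sqrt{\#Q}-\sqrt{NP_j(Q)}\big|\le\Lambda:=Cm^{3D/2},\tag{4}$$
*where $D$ is the dimension of the nets.*

*Proof.* Part (a) follows from Lemma 1, (2) and the orthogonality of the terms of (1).

For (b), apply Lemma 2(a) conditionally on $\mathcal F_{j-1}$, with the integrand set to zero when the two labels coincide. This bounds the sum at step $j$ by $C$ times a sum of the same kind at step $j-1$, with $F$ averaged over two independent transitions. Induction gives the claim.

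For (c), fix $Q$ and put $\Sigma_i:=\sum_a\mathbb P(X_j\in Q\mid X_i=x_a^i)$. Thus $\Sigma_{-1}=NP_j(Q)$ and $\Sigma_j=\#Q$. By Lemma 2(c), $|\Sigma_i-\Sigma_{i-1}|\le\Lambda\sqrt{\Sigma_{i-1}}+\Lambda^2$ outside an event of probability $N^{-\beta}$. This implies $|\sqrt{\Sigma_i}-\sqrt{\Sigma_{i-1}}|\le2\Lambda$.

Take a union bound over $i$ and over the $O(N^{2s})$ boxes whose endpoints are marginal quantiles of orders $0,1/N,\dots,1$. Any box lies between two of these whose probabilities differ by $O(1/N)$. Enlarging $\Lambda$ by a constant factor proves (4). ∎

### 3.2. Neighboring copies

A *key* is a map $H_j:E\to[0,1]$, possibly depending on $N$, such that $H_j(X_j)$ is uniform. In this subsection we assume the following for $0\le j<J$.

**(K1)** After $o_P(N)$ copies are discarded, the others are labeled in nondecreasing order of $H_j$.

**(K2)** If $Z$ is a coordinate of $U_j$, or if $j\ge1$ and $Z=H_{j-1}(X_{j-1})$, then
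$$\lim_{q\to\infty}\limsup_{N\to\infty}\ \mathbb E\sum_I\mathbb P(Z\in I\mid H_j(X_j))^2=0,$$
with $I$ as in (3).

**(K3)** If $X_j,X_j'$ are conditionally independent successors of $X_{j-1}$, then $\mathbb P(|H_j(X_j)-H_j(X_j')|\le L/N)\to0$ for every $L$.

**Lemma 4.** *Let $\xi,\eta:E\to[-1,1]$, possibly depending on $N$, with $\mathbb E[\xi(X_j)\mid H_j(X_j)]=0$. For fixed integers $\ell,B\ge1$ and $b$,*
$$\max_{\tau\le N-\ell}\ \frac1N\Big|\sum_{a<\tau,\ a\equiv b\ (\mathrm{mod}\ B)}\xi(x_a^j)\,\eta(x_{a+\ell}^j)\Big|\to0\quad\text{in probability}.\tag{5}$$

*Proof.* Fix powers of two $L$ and $M$. Cut $[0,1]$ into $N/L$ equal intervals, and each of these into $M$ equal parts. Their preimages under $H_j$ are called windows $w$ and subwindows $w'$.

For points $z_1,\dots,z_\nu$ of a window, listed by increasing key, put
$$T:=\max_{0\le b<B}\Big|\sum_{i\le\nu-\ell,\ i\equiv b}\xi(z_i)\eta(z_{i+\ell})\Big|$$
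if they occupy distinct subwindows, and $T:=\nu$ otherwise. Let $T_w\le\nu_w$ be these quantities for the copies in $w$. Write $\langle\cdot\rangle$ for the expectation averaged over windows. Lemma 3(a) gives $\langle\nu_w^2\rangle\le CL^2$.

A copy discarded in (K1) belongs to one window and interrupts the run of labels of at most one other. So all but $o_P(N)$ windows carry consecutive labels, in the order of the key. By the Cauchy–Schwarz inequality, the exceptional windows and the window cut by $\tau$ hold $o_P(N)$ copies. The left side of (5) is thus at most $N^{-1}\sum_w(T_w+\ell)+o_P(1)$. It suffices to prove
$$\limsup_{N\to\infty}\langle T_w\rangle\le\sqrt L+CL^2/\sqrt M,\tag{6}$$
and then to let $M\to\infty$ and $L\to\infty$, in this order.

For $|g|\le1$ and $A\subset E$, define
$$\Sigma(g,A):=\sum_a\int g(x_a^{j-1},u)\,1_A(\varphi_j(x_a^{j-1},u))\,du,\qquad \pi(A):=\Sigma(1,A).$$
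By Lemma 3(a),
$$\mathbb E\,\Sigma(g,A)^2\le\big(N\,\mathbb E[g(X_{j-1},U_j)1_A(X_j)]\big)^2+CN\,\mathbb P(X_j\in A,\ X_j'\in A).\tag{7}$$
By (K3), the last terms add up to $o(N)$ when $A$ runs over all windows or all subwindows.

*Poisson approximation.* Condition on $\mathcal F_{j-1}$ and apply Lemma 2(b) to
$$W:=\{y:\varphi_j(x^{j-1}_{\lfloor Ny'\rfloor},y'')\in w\}.$$
The total variation distance $\varepsilon_w$ between the copies in $w$ and a Poisson process of intensity $\pi|_w$ is bounded by (3), and also by 1.

For an input coordinate $u_i$, the quantity squared in (3) is $\Sigma(1_{\{u_i\in I\}},w)$. For the label coordinate it equals $L2^{-q}$ if $j=0$. If $j\ge1$, it is at most
$$\Sigma(1_{\{H_{j-1}(x)\in I\}},w)+\zeta_w.$$
Here $\zeta_w$ is the contribution to $\pi(w)$ of those copies for which $a/N$ and $H_{j-1}(x_a^{j-1})$ lie in different intervals $I$. By (K1) and Lemma 3(a), the expected number of such copies is $o(N)$. Hence $\langle\zeta_w\rangle\to0$.

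Using $\min(1,\zeta^2)\le\zeta$, (7) and Jensen's inequality, we obtain for each fixed $q$
$$\langle\varepsilon_w\rangle\le CL^2\Big(2^{-q}+\sum_Z\mathbb E\sum_I\mathbb P(Z\in I\mid H_j(X_j))^2\Big)+o(1).$$
Therefore $\langle\varepsilon_w\rangle\to0$, by (K2).

*The Poisson process.* It puts two points in some subwindow with probability at most $\sum_{w'\subset w}\pi(w')^2$. By (7), the average of this bound is at most $L^2/M+o(1)$.

Given subwindow counts that are all at most one, the points $z_i$ are independent, with laws $\pi(\cdot\mid w')$. The variables $(\xi(z_i)-\mathbb E\xi(z_i))\eta(z_{i+\ell})$ are then orthogonal, with second moments at most 1. Consequently
$$\mathbb E[T;\text{ distinct subwindows}\mid\mathcal F_{j-1}]\le\sqrt{\pi(w)}+\sum_{w'\subset w}\Big|\int_{w'}\xi\,d\pi\Big|.$$
The first term has average at most $\sqrt L$. The second has average $o(1)$, by (7), because $\int_{w'}\xi\,dP_j=0$.

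Finally, couple the copies optimally with the Poisson process. When the coupling fails or a subwindow holds two points, use $T_w\le\nu_w$ and the Cauchy–Schwarz inequality. This proves (6). ∎

**Proposition 1.** *Assume (K1)–(K3). For $0\le j<J$, let $r_j$ be centered, with*
$$\mathbb E[r_j(X_j,U_{j+1})\mid H_j(X_j),U_{j+1}]=0,\qquad \mathbb Er_j(X_j,U_{j+1})^2\to v_j<\infty.$$
*Suppose either that $r_j$ and $H_j$ do not depend on $N$, or that the $r_j$ are bounded and Lipschitz in $u$, uniformly in $x$ and $N$. Then $N^{-1/2}\sum_jS_j(r_j)$ converges in law to $\mathcal N(0,\sum_jv_j)$, and its variance converges to $\sum_jv_j$.*

*Proof.* Let $(\psi_p)$ be an orthonormal basis of the mean-zero functions on $\mathcal I^d$ that are constant on dyadic cubes of side $2^{-q}$. Projecting $r_j$ in the variable $u$ approximates it in mean square as $q\to\infty$, uniformly in $N$. In the first case we also truncate the coefficients and recenter them given the key. By Lemma 3(a), and after passing to subsequences, we may therefore assume
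$$r_j(x,u)=\sum_p\xi_p(x)\psi_p(u),\qquad |\xi_p|\le C,\qquad \mathbb E[\xi_p(X_j)\mid H_j(X_j)]=0,$$
with $q$ fixed.

Group the labels in consecutive blocks of size $B:=2^{t+qd}$. The inputs of a block put exactly $2^t$ points in each cube. Let $\mathcal G$ be generated by $\mathcal F_j$, the scrambling of the input coordinates of $Y^{j+1}$, and the permutations of the first $m-\log_2B$ digits of its label coordinate.

Given $\mathcal G$, each block has a known set of inputs. They are assigned to its copies by a uniform random automorphism of a binary tree, independently between blocks. Each copy receives a uniformly chosen input of its block. The block sums are therefore independent, bounded and of mean zero. Moreover,
$$\operatorname{Var}(S_j(r_j)\mid\mathcal G)=\sum_{a,p}\xi_p(x_a^j)^2+2\sum_{p,p'}\ \sum_{0\le b<b'<B}\ \sum_\beta\theta_\beta\Psi_\beta,\tag{8}$$
where $\beta$ runs over the blocks and
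$$\theta_\beta:=\xi_p(x^j_{B\beta+b})\,\xi_{p'}(x^j_{B\beta+b'}),\qquad \Psi_\beta:=\mathbb E[\psi_p(u^{j+1}_{B\beta+b})\,\psi_{p'}(u^{j+1}_{B\beta+b'})\mid\mathcal G].$$
The first sum in (8) is $Nv_j+o_P(N)$, by Lemma 3(a).

To estimate $\sum_\beta\theta_\beta\Psi_\beta$, fix $k$. Condition on $\mathcal F_j$, the scrambling of the inputs, and the permutations of only the first $k$ label digits. The partial sums over the $2^k$ dyadic ranges of labels are independent and of size $O(N2^{-k})$. So the conditional variance is $O(N^22^{-k})$. Within one range, all $\Psi_\beta$ have the same conditional mean, by symmetry. So the conditional mean of the sum is $o_P(N)$, by Lemma 4. As $k$ is arbitrary, $\sum_\beta\theta_\beta\Psi_\beta=o_P(N)$.

Thus (8) divided by $N$ is bounded and tends to $v_j$ in probability. Lindeberg's theorem, applied given $\mathcal G$, yields
$$\mathbb E[\exp(i\tau N^{-1/2}S_j(r_j))\mid\mathcal F_j]\to e^{-\tau^2v_j/2}\quad\text{in }L^1.$$
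Conditioning successively for $j=J-1,\dots,0$ gives the limit law. The variances add because the $S_j(r_j)$ are orthogonal. ∎

### 3.3. Sorting by a function

**Theorem 1.** *Sort by fixed measurable functions $h_j$. Suppose that, for $0\le j<J$, the following conditional laws almost surely have no atoms:*

*(i) the law of $h_j(X_j)$ given $X_{j-1}$;*

*(ii) given $h_j(X_j)$, the law of each coordinate of $U_j$ and, if $j\ge1$, the law of $h_{j-1}(X_{j-1})$.*

*Then $\sqrt N(\widehat\mu-\mu)$ converges in law to $\mathcal N(0,v)$, and $N\operatorname{Var}\widehat\mu\to v$, where*
$$v:=\sum_{j=0}^{J-1}\mathbb E\operatorname{Var}\big(\Delta_j(X_j,U_{j+1})\mid h_j(X_j),U_{j+1}\big).\tag{9}$$

*Proof.* Let $H_j$ be $h_j$ followed by the distribution function of $h_j(X_j)$, which is continuous by (i). Condition (K1) is immediate, (ii) gives (K2), and (i) gives (K3).

Write $\Delta_j(x,u)=g_j(H_j(x),u)+r_j(x,u)$, where the first term is the conditional expectation given the key and the input. Both terms are centered, and Proposition 1 applies to the $r_j$.

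It remains to show that the first term contributes $o(N)$ to the second moment of (1). By Lemma 3(a) we may take $g_j$ continuous on $[0,1]^{1+d}$. The same lemma gives $\max_a|H_j(x_a^j)-a/N|\to0$ in probability. Hence the associated function (2) satisfies $\mathbb E\|G-g_j\|_2^2\to0$. By Lemma 1, both $\mathbb Ee(G-g_j)^2$ and $\mathbb Ee(g_j)^2$ are $o(N)$. The term $j=-1$ of (1) is the error for a fixed integrand, so it is negligible too. ∎

Monte Carlo simulation has the constant $\sum_{j\ge-1}\mathbb E\Delta_j^2$, which is at least $v$.

Formula (9) also ranks sorting functions, and it shows that the expected future cost $V_j$ can be the worst choice. Take $J=1$, $\varphi_0(u)=(u_1+u_2,\,u_1-u_2)$ and $f(\varphi_1(x,u))=x_1+x_2(2u_1-1)$. Sorting by $V_0(x)=x_1$ gives the largest possible value $v=\mathbb E\Delta_0^2=1/18$. Sorting by $x_2$ gives $v=0$.

### 3.4. Sorting by successive coordinates

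**Theorem 2.** *Use the batch sort, with $E=[0,1]^s$ and $s\ge2$. Suppose that $f$ and all $\varphi_j$ are of class $C^{d+1}$ on the closed cubes, and that for $0\le j<J$:*

*(i) $P_j$ has a positive Lipschitz density on $E$;*

*(ii) given $X_{j-1}$, the first coordinate $X_{j,1}$ almost surely has no atoms;*

*(iii) given $X_j$, the same holds for each coordinate of $U_j$ and, if $j\ge1$, for $X_{j-1,1}$.*

*Suppose also that*
$$n:=\min_{i<s}n_i\to\infty,\qquad n_s\ge m^{4(d+1)}\max_{i<s}n_i.\tag{10}$$
*Let $\rho_{j,i}(x)$ be the conditional density of $x_i$ given $x_1,\dots,x_{i-1}$ under $P_j$, and put*
$$\Omega_i:=\frac1{12}\sum_{j=0}^{J-1}\mathbb E\left[\left(\frac{\partial_{x_i}\Delta_j(X_j,U_{j+1})}{\rho_{j,i}(X_j)}\right)^2\right],\qquad v_N:=\sum_{i=1}^{s-1}\frac{\Omega_i}{n_i^2}.$$
*Then $N\operatorname{Var}\widehat\mu=v_N+o(n^{-2})$. If $\Omega_1,\dots,\Omega_{s-1}>0$, then $\sqrt{N/v_N}\,(\widehat\mu-\mu)$ converges in law to $\mathcal N(0,1)$.*

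*Proof.* Fix $j$. Apply the first $s-1$ stages of the batch sort to the measure $P_j$ itself. This gives *ideal columns* $Q_\alpha\times[0,1]$, numbered lexicographically from 0, each of probability $n_s/N$. On column $\alpha$ put
$$H_j(x):=(\alpha+F_\alpha(x_s))\,n_s/N,$$
where $F_\alpha$ is the conditional distribution function of the last coordinate. This is a key. By (i), the $i$th side of $Q_\alpha$ has length
$$\frac{1+o(1)}{n_i\,\rho_{j,i}(x)},\tag{11}$$
uniformly in $\alpha$ and in the point $x$ of the column.

*Step 1: the actual columns.* The states almost surely have no ties, by Lemma 3(b). We work on the event (4). Its complement is negligible in all the estimates below, because $f$ is bounded.

Put $N_i:=n_i\cdots n_s$. We claim that, for $i<s$, the actual cuts in coordinate $i$ lie within $\delta_i:=C_i\Lambda N_i^{-1/2}$ of the ideal cuts. Argue by induction on $i$. A group to be split at stage $i$ consists of the $N_i$ copies whose first $i-1$ coordinates lie in some box. By (4), the empirical distribution function of their $i$th coordinate is within $C\Lambda N_i^{-1/2}$ of the conditional distribution function given that box. By (i), the latter is Lipschitz in the corners of the box, and its derivative is bounded below. The corners differ from the ideal ones by at most $\max_{h<i}\delta_h\le C\Lambda N_i^{-1/2}$. The claim follows.

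By (10), $n_i\delta_i\le C\Lambda\sqrt{n_i/n_s}\to0$. A copy can be placed outside its ideal column only if it is within $\delta_i$ of a face in some direction $i$. This region has probability $o(1)$, so the expected number of misplaced copies is $o(N)$. This proves (K1).

The actual columns have sides of order $1/n_i$, and an empty box has probability at most $\Lambda^2/N$. Hence consecutive copies of a column satisfy
$$x^j_{a+1,s}-x^j_{a,s}\le C\Lambda^2/n_s.\tag{12}$$

When $2^q\le n_1$, the first $q$ digits of $H_{j-1}(x)$ are those of the first marginal distribution function of $P_{j-1}$ at $x_1$. So (iii) and Jensen's inequality give (K2). Keys that differ by at most $L/N$ have first coordinates that differ by $O(1/n_1)$. So (ii) gives (K3).

*Step 2: the part ignored by the sort.* Put
$$r_j(x,u):=n\big(\Delta_j(x,u)-\mathbb E[\Delta_j(X_j,u)\mid H_j(X_j)=H_j(x)]\big).$$
Since $\Delta_j$ is $C^{d+1}$ and $Q_\alpha$ has diameter $O(1/n)$, this function is uniformly bounded and uniformly Lipschitz in $u$.

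Let $\bar x$ be obtained from $x$ by moving its first $s-1$ coordinates to the center of their box $Q_\alpha$. Given the key, these coordinates have a density on $Q_\alpha$ that is constant up to a factor $1+o(1)$. Taylor's formula gives, uniformly,
$$r_j(x,u)=n\big(\Delta_j(x,u)-\Delta_j(\bar x,u)\big)+o(1)=n\sum_{i<s}(x_i-\bar x_i)\,\partial_{x_i}\Delta_j(\bar x,u)+o(1).$$
With (11), this yields $\sum_j\mathbb Er_j^2=n^2v_N+o(1)$. Proposition 1 applies along any subsequence on which the $\mathbb Er_j^2$ converge.

*Step 3: the remaining part.* Let $\hat x_a$ be obtained from $x_a^j$ by moving its first $s-1$ coordinates to the center of $Q_{\lfloor a/n_s\rfloor}$. By Step 1, $|\hat x_a-x_a^j|\le C/n$, and $\hat x_a=\bar x_a^j$ unless the copy is misplaced. Hence
$$\mathbb E\sum_a\int\big(\Delta_j(x_a^j,u)-\Delta_j(\hat x_a,u)-r_j(x_a^j,u)/n\big)^2du=o(N/n^2).$$
By Lemma 1, this difference contributes an error of mean square $o(N/n^2)$ to (1).

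It remains to treat $G(y):=\Delta_j(\hat x_{\lfloor Ny'\rfloor},y'')$. Write $\mathbf k=(k',\mathbf k'')$. By smoothness, $\Pi_{\mathbf k''}\Delta_j(x,\cdot)$ and its Lipschitz constant in $x$ are both $O(2^{-|\mathbf k''|})$. If $2^{m-k'+1}\le n_s$, each Haar support of level $k'$ lies in one column, and (12) gives
$$|G_{\mathbf k}|\le C\Lambda^2\,2^{m-|\mathbf k|}/n_s.$$
For the other values of $k'$, this bound follows from $|G_{\mathbf k}|\le C2^{-|\mathbf k''|}$. Lemma 1 and (10) now give
$$\mathbb E[e(G)^2\mid\mathcal F_j]\le CN\Lambda^4m^d/n_s^2=o(N/n^2).$$
The same estimate covers $j=-1$, where $|G_{\mathbf k}|\le C2^{-|\mathbf k|}$.

Thus $n\sqrt N(\widehat\mu-\mu)-N^{-1/2}\sum_jS_j(r_j)\to0$ in mean square, and Step 2 completes the proof. ∎

For an example satisfying the hypotheses, take $d=s+1$ and $\varphi_{j,i}=u_i+\frac12\theta u_i(1-u_i)$. Here $\theta=u_{s+1}$ for $j=0$, and $\theta=(x_1+\dots+x_s)/s$ for $j\ge1$. Given $X_j$, the variable $\theta$ has a density, and each $U_{j,i}$ with $i\le s$ is a strictly monotone function of it. The cost $f(x)=x_1$ makes all $\Omega_i$ positive.

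When the $\Omega_i$ are positive, Theorem 2 has the following consequences.

- For a given $n_s$, the variance $v_N$ is minimized by taking $n_i$ proportional to $\sqrt{\Omega_i}$, up to rounding.
- With $n_1=\dots=n_{s-1}=n$ and $n_s$ of order $nm^{4(d+1)}$, the variance has exact order $N^{-1-2/s}(\log N)^{8(d+1)/s}$.
- The choice $n_s=n^2$, which optimizes the bound of [4], gives the larger order $N^{-1-2/(s+1)}$.
- Student confidence intervals from a fixed number of independent replications, at least two, have asymptotically exact coverage.

## 4. Examples

We now consider the two examples of [4]. Their states are unbounded and their payoffs have kinks, so Theorem 2 does not apply. In both, $s=2$ and $X_0$ is deterministic. Normal variables are generated by $z_i=\Phi^{-1}(u_i)$, where $\Phi$ is the standard normal distribution function. Volatilities, time steps and the strike $K$ are positive. We omit the discount factor.

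### 4.1. Asian option

One asset follows a geometric Brownian motion, so each step adds a constant and a positive multiple of $z_1$ to its logarithm. The state $X_j$ consists of the current price and the geometric mean of the prices at steps $1,\dots,j$. Here $d=1$ and $f(x)=(x_2-K)^+$.

### 4.2. European option on the maximum of two risky assets

The state consists of two prices with volatilities $\sigma_1,\sigma_2$ and correlation $\varrho$. Apart from constants, a step of length $\delta$ adds $\sigma_1\sqrt\delta\,z_1$ and $\sigma_2\sqrt\delta\,(\varrho z_1+\sqrt{1-\varrho^2}\,z_2)$ to their logarithms. Here $d=2$ and $f(x)=(\max(x_1,x_2)-K)^+$. We assume $0<\varrho<1$ and $\varrho\sigma_2\le\sigma_1$. The values $\sigma_1=0.2$, $\sigma_2=0.3$, $\varrho=0.5$ of [4] satisfy this.

### 4.3. The rate of convergence

**Theorem 3.** *Consider either example with $J\ge3$. Use the batch sort, with the randomization of Section 2 or with the product version. Uniformly over $n_1n_2=N$,*
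$$\operatorname{Var}\widehat\mu=\frac{N^{-1+o(1)}}{\min(n_1,n_2)}.$$
*In particular, the smallest root mean square error over all batch sizes is $N^{-3/4+o(1)}$.*

*Proof.* Take logarithms of the coordinates, which does not change the sort. The transitions become affine in $(x,z)$. In the product version, $G$ is defined as in (2) with two label coordinates. In both versions, write $\mathbf k=(\mathbf k',\mathbf k'')$ for the label and input levels.

*Upper bound.* The function $F(x,z):=V_{j+1}(\varphi_{j+1}(x,u))$ is nonnegative and convex, and it is at most $Ce^{C(|x|+|z|)}$. Clip all coordinates of $x$ and $z$ to $[-R,R]$, with $R:=C\sqrt m$, and recenter in $u$. For large $C$ this changes $\Delta_j$ by at most $N^{-2}$ in mean square, which is negligible by Lemma 3(a).

On the clipped domain, $F$ and its Lipschitz constant are at most $N^{o(1)}$. So is its variation along each $z_i$. For $d=2$, convexity gives $|\partial_{z_1}\partial_{z_2}F|\le(\partial_{z_1}^2F+\partial_{z_2}^2F)/2$ as measures, so the mixed variation is also at most $N^{o(1)}$. Hence the modified function satisfies
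$$\|\Pi_{\mathbf k''}\Delta_j(x,\cdot)\|_1\le N^{o(1)}2^{-|\mathbf k''|}.\tag{13}$$

Let $k$ be the level within a column. It is $(k'-\log_2n_1)^+$, or the second label level in the product version. For $k\ge1$, cut each column into $2^{k-1}$ equal runs of labels. After clipping, the widths of the columns add up to at most $2R$, and so do the heights of the runs in one column. The mean diameter of a run is thus at most $2R(1/n_1+2^{1-k})$.

On a run, $\Pi_k\Pi_{\mathbf k''}G$ is bounded by $N^{o(1)}$ times the diameter, and its mean absolute value obeys (13). Multiplying these two bounds gives
$$\|G_{\mathbf k}\|_2^2\le N^{o(1)}2^{-|\mathbf k''|}(1/n_1+2^{-k}).$$
For $k=0$ this follows from (13) and the bound on $F$. The nonzero terms in Lemma 1 have $k+|\mathbf k''|>\log_2n_2-t$ and involve at most $(m+1)^2$ values of $\mathbf k'$. Summing gives $N\operatorname{Var}\widehat\mu\le N^{o(1)}(1/n_1+1/n_2)$.

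*Lower bound.* We keep only the term $j=J-1$ of (1). After an increasing affine change of each coordinate, $x_1$ and $\zeta:=x_2-\kappa x_1$ are independent standard normal variables under $P_{J-1}$, for some $\kappa>0$. Put
$$\psi(u):=\operatorname{sign}(u_1-\tfrac12),\qquad \xi(x):=\int\Delta_{J-1}(x,u)\psi(u)\,du.$$
Replacing $-|z_1|$ by $|z_1|$ multiplies the quantity compared with the strike by at least $e^{c|z_1|}$. It follows that
$$0\le\xi\le Ce^{\Theta}\ \text{ everywhere},\qquad \xi\ge ce^{\Theta}\ \text{ for large }\Theta.\tag{14}$$
Here $\Theta=\gamma_1x_1+\gamma_2x_2$ in the first example and $\Theta=\max(\gamma_1x_1,\gamma_2x_2)$ in the second, with $\gamma_1,\gamma_2>0$. In the second example, $\varrho\sigma_2\le\sigma_1$ means $\kappa\gamma_2\le\gamma_1$.

Let $B:=2^{t+1}$. A *tile* is a dyadic run of $B$ labels. In the product version it is a dyadic rectangle of labels with sides $\min(B,n_i)$. Call a copy *dominant* if its value of $\xi$ is at least 1 and at least twice the sum of the other values in its tile. We claim that
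$$N^2\operatorname{Var}\widehat\mu\ge c\,\mathbb E[\text{number of dominant copies}].\tag{15}$$

Let $G^*$ be $\psi$ times the indicator of one label cell. Then $e(G^*)^2=1=N\|G^*\|_2^2$. By Lemma 1, some $\mathbf k$ has $G^*_{\mathbf k}\ne0$, $|\mathbf k|>m-t$ and $\Gamma_{\mathbf k}\ge1$. For this $\mathbf k$, the operator $\Pi_{\mathbf k''}$ projects onto $\psi$. Each label level is within $t$ of its finest value, so the Haar supports in the labels lie inside tiles.

Now let $G$ correspond to $\Delta_{J-1}$. On the cell of a dominant copy, $|G_{\mathbf k}|$ is the absolute value of a signed average of at most $B^2$ values of $\xi$, including the dominant one. It is therefore at least $1/(2B^2)$, and Lemma 1 gives (15).

Fix $0<\varepsilon<1/4$. Put $n:=\min(n_1,n_2)$ and $\omega:=m^{1/4}$, and define $\tau,\tau^*$ by
$$1-\Phi(\tau)=\frac1{2n},\qquad 1-\Phi(\tau^*)=\frac{N^{-2\varepsilon}}n.$$
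Then $(\tau^*-\tau)^2\le\tau^{*2}-\tau^2=(4\varepsilon+o(1))\ln N$. We define *outliers* $x$ and their *rivals* $x'$, among the other copies, as follows.

| Case | Outlier $x$ | Rival $x'$ |
|---|---|---|
| $n_2\le n_1$ | $0\le x_1\le1$ and $\zeta\ge\tau^*+\omega$ | $\zeta'\ge\tau^*$ and $\lvert x_1'-x_1\rvert\le N^\varepsilon/n_1$ |
| $n_1<n_2$ | $x_1\ge\tau^*+\omega$ and $0\le x_2-\kappa\tau\le1$ | $x_1'\ge\tau^*$ and $\lvert x_2'-x_2\rvert\le N^\varepsilon/n_2$ |

In both cases, the set of outlier states has probability at least $N^{-2(1+\kappa^2)\varepsilon-o(1)}/n$. For each outlier, the set of rival states has probability at most $2N^{-1-\varepsilon}$. By Lemma 3(b), the expected number of outliers without a rival is at least
$$N^{1-2(1+\kappa^2)\varepsilon-o(1)}/n.\tag{16}$$
We show that, on the event (4) and for large $N$, every such outlier $x$ is dominant. Since $\Theta(x)\to\infty$, by (14) it suffices to prove $\Theta(x')\le\Theta(x)-c\omega+C$ for every other copy $x'$ in its tile.

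Suppose first that $n_2\le n_1$. Each of the two vertical strips of width $N^\varepsilon/n_1$ adjacent to $x$ has expected count at least $cN^\varepsilon n_2$. By (4), it holds more than $Bn_2$ copies. A tile meets at most $B$ consecutive columns, so $|x_1'-x_1|\le N^\varepsilon/n_1\le1$. As $x'$ is not a rival, $\zeta'<\tau^*$. Hence $x_2'\le x_2-\omega+\kappa$. Since also $x_1'\le2$ and $x_2\ge\omega$, the required inequality holds in both examples.

Suppose next that $n_1<n_2$. By (4), all copies with first coordinate at least $\tau$ lie in the last column. Given that the first coordinate is at least $\tau$, the second has density at least $c$ on $[\kappa\tau-1,\kappa\tau+3]$. Applying (4) again gives two facts about the last column:

- it has more than $B$ copies on each side of $x$ within vertical distance $N^\varepsilon/n_2$;
- it has at least $c_0n_2$ copies above $x$, for a constant $c_0>0$.

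If $x'$ is in the last column, the first fact gives $|x_2'-x_2|\le N^\varepsilon/n_2\le1$. As $x'$ is not a rival, $x_1'<\tau^*$.

If $x'$ is in another column, which happens only in the product version, then $x_1'<\tau$. By the second fact, at least $c_0n_2-B$ copies lie above $x'$ in its column. By (4), the last $B$ columns lie to the right of $\tau_-$, where $1-\Phi(\tau_-)=\min(1,2B/n)$. For a large constant $C_1$, the box $(\tau_-,\infty)\times(\kappa\tau+C_1,\infty)$ has probability at most $c_0/(4n)$. It therefore holds at most $c_0n_2/2$ copies, which forces $x_2'\le\kappa\tau+C_1$.

In either situation $x_1'\le\tau^*$ and $x_2'\le\kappa\tau+C$. This gives the required inequality, using $\kappa\gamma_2\le\gamma_1$ in the second example.

The complement of (4) removes at most $N^{-9}$ from (16). Combining (15) with (16) and letting $\varepsilon\to0$ proves the lower bound. ∎

**Remark.** For the Asian option, the Hilbert sort of [5], applied to logistic transforms of the log-coordinates, has variance at most $N^{-2+o(1)}$.

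To see this, clip as above. The Hilbert curve is Hölder continuous with exponent $1/2$ (see [6]), and the clipped inverse logistic map has Lipschitz constant $N^{o(1)}$. So the squared diameters of disjoint runs add up to at most $N^{o(1)}$. Moreover, $F$ is a convex function of a single linear form in $(x,z)$. Hence $F(x,\cdot)-F(x',\cdot)$ is monotone, with variation at most $N^{o(1)}|x-x'|$. These facts give $\|G_{\mathbf k}\|_2^2\le N^{o(1)}2^{-|\mathbf k|}$, and Lemma 1 proves the assertion. The two sorts therefore have different exponents on this example.

## 5. Conclusion

Under the hypotheses of Theorems 1 and 2, the leading error of the sorted method comes from the information that the sort ignores. It is Gaussian, and its variance is the same for all admissible scrambled nets. The formulas give criteria for choosing the sorting function and the batch sizes.

For the lognormal examples of [4], the extreme copies limit the scrambled batch sort to a variance of $N^{-3/2+o(1)}$. A variance of order $N^{-2}$ is therefore not a general asymptotic law for this sort in dimension two.

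We have not obtained a limit law for equal batch numbers $n_1=\dots=n_s$ or for the product version. Unscrambled nets, which were used in the experiments of [4], and horizons that grow with $N$ are also outside these results.

## References

[1] R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, Ann. Probab. 17 (1989) 9–25.

[2] V. H. de la Peña, E. Giné, Decoupling: From Dependence to Independence, Springer, New York, 1999.

[3] J. Du, J. Dick, Z. Pan, H. Zhu, Fixed-horizon error rates for Array-RQMC Metropolis–Hastings, arXiv:2610.36431 (2026).

[4] R. El Haddad, C. Lécot, P. L'Ecuyer, N. Nassif, Quasi-Monte Carlo methods for Markov chains with continuous multi-dimensional state space, Math. Comput. Simulation 81 (2010) 560–567.

[5] M. Gerber, N. Chopin, Sequential quasi Monte Carlo, J. R. Stat. Soc. B 77 (2015) 509–579.

[6] Z. He, A. B. Owen, Extensible grids: uniform sampling on a space filling curve, J. R. Stat. Soc. B 78 (2016) 917–931.

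[7] V. N. P. Ho, A. B. Owen, Walk on spheres and Array-RQMC, arXiv:2605.12844 (2026).

[8] C. Lécot, A direct simulation Monte Carlo scheme and uniformly distributed sequences for solving the Boltzmann equation, Computing 41 (1989) 41–57.

[9] P. L'Ecuyer, C. Lécot, A. L'Archevêque-Gaudet, On Array-RQMC for Markov chains: mapping alternatives and convergence rates, in: Monte Carlo and Quasi-Monte Carlo Methods 2008, Springer, Berlin, 2009, pp. 485–500.

[10] P. L'Ecuyer, C. Lécot, B. Tuffin, A randomized quasi-Monte Carlo simulation method for Markov chains, Oper. Res. 56 (2008) 958–975.

[11] P. L'Ecuyer, D. Munger, C. Lécot, B. Tuffin, Sorting methods and convergence rates for Array-RQMC: some empirical comparisons, Math. Comput. Simulation 143 (2018) 191–201.

[12] M. B. Levin, On the lower bound of the discrepancy of $(t,s)$ sequences: II, arXiv:1505.04975 (2015).

[13] Y. Li, W. Wang, K. Deng, J. S. Liu, Stratification and optimal resampling for sequential Monte Carlo, Biometrika 109 (2022) 181–194.

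[14] W.-L. Loh, On the asymptotic distribution of scrambled net quadrature, Ann. Statist. 31 (2003) 1282–1324.

[15] A. B. Owen, A central limit theorem for Latin hypercube sampling, J. R. Stat. Soc. B 54 (1992) 541–551.

[16] A. B. Owen, Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences, in: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Springer, New York, 1995, pp. 299–317.

[17] A. B. Owen, Monte Carlo variance of scrambled net quadrature, SIAM J. Numer. Anal. 34 (1997) 1884–1910.

[18] A. B. Owen, Scrambling Sobol' and Niederreiter–Xing points, J. Complexity 14 (1998) 466–489.

[19] M. Stein, Large sample properties of simulations using Latin hypercube sampling, Technometrics 29 (1987) 143–151.

[20] J. Wiart, C. Lemieux, G. Y. Dong, On the dependence structure and quality of scrambled $(t,m,s)$-nets, Monte Carlo Methods Appl. 27 (2021) 1–26.
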